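\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\OPT}{OPT}

\title{Truthful Ordinal Matching with Polynomial Ex-Post Distortion\\ given Facility Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of matching $n$ agents to $n$ facilities in a metric space, when the distances between facilities are known but the agents report only rankings. Anshelevich and Zhu showed that this information is enough for distortion 3, and asked what is possible for truthful mechanisms. The standard truthful mechanisms can start a cascade of displaced agents and return a matching that costs $2^n-1$ times the optimum. Random serial dictatorship makes such outcomes unlikely, but does not exclude them.

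We show that they can be excluded. We give a randomized mechanism that uses the facility distances, is truthful in expectation, and has polynomial distortion {\em with probability one}. Every matching that it can return is within a factor $2n^{30}$ of the optimum for the maximum cost, and within $2n^{31}$ for the total cost. We do not claim that it runs in polynomial time. The main tool is a general way to complete a mechanism that leaves agents unassigned, without losing truthfulness. We also show that for $m$ facilities with arbitrary capacities, the best total-cost distortion of a truthful mechanism, as a function of $m$ alone, is exactly $2^m-1$.
\end{abstract}

\section{Introduction}

When students are assigned to schools or tenants to houses, the planner usually knows where the facilities are. Much less is known about the agents, who typically submit a ranking and nothing else. Suppose that the cost of an agent is her distance to her facility in some metric space. The {\em distortion} of a mechanism is the worst-case ratio between the cost of its matching and the cost of the best matching. Anshelevich and Zhu \cite{AZ} showed that the facility positions make up for most of the missing information. If every agent is treated as standing at her top choice, and the resulting instance is solved optimally, then the distortion is at most 3.

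That algorithm takes the rankings at face value, and its authors asked what can be done when the mechanism has to be truthful. The basic truthful mechanism is serial dictatorship (SD), in which the agents take their favorite remaining facility one after another. It can be very bad. Place facilities at the points $0,2,4,\dots,2^{n-1}$ of a line and agents at $1,2,4,\dots,2^{n-1}$, and break ties to the right. The best matching costs 1. If the agents choose from left to right, then each takes the facility of the next, the last travels back to 0, and the cost is $2^n-1$ \cite{KP,CFFHT}.

Random serial dictatorship (RSD) reduces the {\em expected} cost to at most $n$ times the optimum \cite{CFFHT}. However, the matching is carried out only once, and the cascade above is still a possible outcome. There is also evidence that truthfulness itself is to blame. The cascade occurs for deferred acceptance with any fixed priorities \cite{ACR}, and for every deterministic truthful mechanism that is Pareto optimal \cite{CHHHR}. This leads to the following question.

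\medskip
{\em \noindent Given the facility positions, is there a truthful mechanism that never returns an exponentially bad matching?}
\medskip

\subsection{Our Contributions}

We answer this question positively, for randomized mechanisms that are truthful in expectation. The {\em ex-post distortion} of a mechanism is the distortion of the worst matching that it returns with positive probability. Our main result (Theorem~\ref{thm-main}) is a truthful mechanism in which no agent ever travels more than $2n^{30}$ times the optimal maximum cost. Its ex-post distortion is therefore polynomial for both minimum weight and egalitarian matching, in every metric space. We know of no earlier truthful mechanism with subexponential ex-post distortion, with or without facility positions.

The mechanism locates an agent by elimination. If the top choices of the other agents fill all but one place among the facilities, then the remaining place shows roughly where she is, and this estimate does not depend on her report. We can use it to keep her away from facilities where she would start a cascade. The difficulty is that each agent sees a different set of reports, and their choices must still add up to a perfect matching on every profile.

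We overcome this with a completion lemma (Lemma~\ref{lem-complete}), which does not use the metric. It allows us to design a rule for all agents but one, in which an agent receives {\em nothing} when the other reports look inconsistent. The lemma turns this rule into a truthful mechanism that always returns a perfect matching. We apply it recursively over a hierarchy of clusters of facilities, so that an inconsistency only affects distances up to a polynomial multiple of its own scale.

We then consider $m$ facilities with capacities. If the capacities sum to $n$, our main result applies by making copies, and gives a bound polynomial in $n$. No bound polynomial in $m$ is possible. We show that the best total-cost distortion of a truthful mechanism, as a function of $m$, is exactly $2^m-1$ (Theorem~\ref{thm-cap}). In this sense, neither randomization nor facility positions improve on SD. Table~\ref{table} summarizes the results.

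\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Truthful & In expectation & Ex post\\ \hline
Moving agents to their top choices \cite{AZ} & no & $3$ & $3$\\ \hline
Serial dictatorship \cite{CFFHT} & yes & $2^n-1$ & $2^n-1$\\ \hline
Random serial dictatorship \cite{CFFHT} & yes & $\le n$ & $2^n-1$\\ \hline
Theorem~\ref{thm-main} & yes & $\le 2n^{31}$ & $\le 2n^{31}$\\ \hline\hline
Best possible for $m$ facilities (Theorem~\ref{thm-cap}) & yes & $2^m-1$ & $2^m-1$\\ \hline
\end{tabular}
\caption{Distortion for the total cost, given rankings and facility positions. The last row is the worst case over all capacities.}
\label{table}
\end{table}

The main result is qualitative. Its exponent is large, and it does not improve on the expected distortion of RSD. The mechanism is explicit, but we do not know how to run it in polynomial time.

\subsection{Discussion and Related Work}

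Truthful metric matching was introduced by Caragiannis et al.\ \cite{CFFHT}, who analyzed SD and RSD, and proved that 3 is the best truthful ratio for two facilities. The effect of truthfulness on distortion is also raised in the survey \cite{AFSV}. Charikar et al.\ \cite{CHHHR} showed that RSD has distortion $\Omega(n/\sqrt{\log n})$, and that every truthful mechanism based on rankings has distortion $2^{\Omega(\sqrt{\log n})}$.

The closest results to ours are the two exponential lower bounds mentioned above \cite{ACR,CHHHR}, which are stated for mechanisms that see only rankings. The proof in \cite{CHHHR} relabels the agents at random. This gives a mechanism that is truthful in expectation, and Pareto optimality is then used to show that the full cascade has positive probability. Our result shows that, given the facility positions, an argument of this kind cannot work without such an efficiency assumption.

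Without truthfulness, rankings alone allow deterministic distortion $O(n^2)$ \cite{ACR}, and even sublinear distortion \cite{CHHHR,HO}, while $\Omega(\log n)$ is necessary \cite{ACR}. With facility positions the best deterministic distortion is 3 \cite{AZ}, and additional approval information lowers it further \cite{GKRSV}.

Several of our ideas have precedents. Estimating an agent's position by her top choice comes from \cite{AZ}. Setting aside a random agent to absorb what is left over is a classical way to balance payments \cite{GL}, as is the use of rebates that depend only on the other agents' reports \cite{Cav}. Our completion lemma does the same with probability shares, and it can be viewed as a system of exchanges between pairs of agents, in the spirit of \cite{SP}. Bounding the diameter of a merged cluster by a power of its size also appears in \cite{ACR}, and our treatment of pairs of positions resembles a well-separated pair decomposition \cite{CK}. The lower bound in Theorem~\ref{thm-cap} uses the line instance of \cite{CFFHT} and the impersonation argument of \cite{CHHHR}; what we add is the exact value.

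\section{Model and Notation}

There are $n\ge2$ agents and a set $\F$ of $n$ facilities. They lie in a space with an unknown metric $d$, in which distinct points may be at distance zero. The restriction $l$ of $d$ to $\F$ is known. For sets of facilities, $l(A,B)$ is the smallest distance between a point of $A$ and a point of $B$. Agent $i$ has a strict ranking $\sigma_i$ of $\F$. The metric $d$ is {\em consistent} with $\sigma_i$ if $d(i,X)\le d(i,Y)$ whenever $i$ ranks $X$ above $Y$.

A mechanism maps $l$ and a profile $\sigma$ of rankings to a distribution over perfect matchings. It is {\em truthful} (in expectation) if, whatever the others report, no agent $i$ can lower her expected distance by reporting a ranking other than $\sigma_i$, for any metric consistent with $l$ and $\sigma_i$.

\paragraph{Distortion.} The total cost of a matching $x$ is $\sum_i d(i,x(i))$, and its maximum cost is $\max_i d(i,x(i))$. For either objective, a mechanism has {\em distortion} at most $D$ if its expected cost is at most $D$ times the optimum, for every profile and every consistent metric. It has {\em ex-post distortion} at most $D$ if this bound holds for every matching that it returns with positive probability.

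\paragraph{Drift.} Let $\tp(\tau)$ be the top choice of a ranking $\tau$. The {\em drift} of $\tau$ measures how far it is from sorting the facilities by their distance from $\tp(\tau)$:
\[
e(\tau)=\max\{\,l(\tp(\tau),X)-l(\tp(\tau),Y) : X\succeq_\tau Y\,\}\ge 0 .
\]
The drift can be computed from $\tau$ and $l$. If $X$ is the favorite of $\tau$ in a set $S$, then
\begin{equation}\label{eq-pick}
l(\tp(\tau),X)\le l(\tp(\tau),S)+e(\tau).
\end{equation}

\begin{lemma}\label{lem-drift}
If $d$ is consistent with $\sigma_i$, then $e(\sigma_i)\le 2d(i,\tp(\sigma_i))$.
\end{lemma}
\begin{proof}
Let $W=\tp(\sigma_i)$ and $X\succeq_{\sigma_i}Y$. Then
$l(W,X)\le d(i,W)+d(i,X)\le d(i,W)+d(i,Y)\le 2d(i,W)+l(W,Y)$.
\end{proof}

\section{Completing Partial Mechanisms}

Fix a set $C\subseteq\F$. A {\em profile on $C$} is a multiset of rankings of $\F$ whose top choices lie in $C$. We write $\sigma_{-i}$ and $\sigma_{-ij}$ for a profile with one or two agents removed, and $\sigma_A$ for the rankings in $\sigma$ whose top choices lie in $A$.

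A {\em menu} $\mathcal{M}$ on $C$ gives nonnegative weights to the nonempty subsets of $C$, with total mass $|\mathcal{M}|\le 1$. An agent is shown a random set according to these weights and picks her favorite facility in it. With probability $1-|\mathcal{M}|$ she receives nothing. Let $\mathcal{M}[\tau]\in\mathbb{R}^C$ be the vector of pick probabilities of the ranking $\tau$. Its entries sum to $|\mathcal{M}|$, whatever $\tau$ is.

A {\em $k$-agent rule} $Q$ on $C$ assigns a menu $Q(\pi)$ to every profile $\pi$ of $k-1$ rankings. In a profile $\sigma$ of $k$ agents, agent $i$ receives $Q(\sigma_{-i})[\sigma_i]$. The rule is {\em feasible} if these vectors always sum to at most 1 on each facility. It is {\em complete} if it is feasible, $k=|C|$, and every menu has mass 1.

A complete rule on $\F$ gives a truthful mechanism. The vectors of the agents form a doubly stochastic matrix, which by the Birkhoff--von Neumann theorem is the matrix of marginals of a distribution over perfect matchings. An agent cannot affect her menu, and reporting her true ranking gives her the best facility in every set.

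\begin{lemma}[Completion]\label{lem-complete}
Let $|C|=k\ge2$, and let $Q$ be a feasible $(k-1)$-agent rule on $C$. For a profile $\pi$ of $k-1$ agents, let
\[
z(\pi)=\mathbf{1}-\sum_{j\in\pi}Q(\pi_{-j})[\pi_j]
\]
be the vector of unused capacities. Then the following rule is complete:
\begin{equation}\label{eq-complete}
G(\pi)=\frac1k\sum_{j\in\pi}Q(\pi_{-j})+\frac1k\sum_{X\in C}z(\pi)_X\,\delta_{\{X\}} .
\end{equation}
Here $\delta_{\{X\}}$ is the menu with weight 1 on the set $\{X\}$.
\end{lemma}

\begin{proof}
The weights are nonnegative because $Q$ is feasible. The entries of $z(\pi)$ sum to $k-\sum_j|Q(\pi_{-j})|$, so $G(\pi)$ has mass 1. For a profile $\sigma$ of $k$ agents,
\[
\sum_i G(\sigma_{-i})[\sigma_i]=\frac1k\sum_i\sum_{j\ne i}Q(\sigma_{-ij})[\sigma_i]+\mathbf{1}-\frac1k\sum_i\sum_{j\ne i}Q(\sigma_{-ij})[\sigma_j]=\mathbf{1},
\]
since exchanging $i$ and $j$ turns one double sum into the other.
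\end{proof}

We call a draw from $G(\pi)$ {\em forced} if it comes from the second sum in \eqref{eq-complete}. For each facility $X$, the probability that the draw is forced and equals $\{X\}$ is at most $1/|C|$. If $|C|=1$ there is only one complete rule, and we regard its draw as forced.

\section{Ex-Post Distortion of Truthful Matching}

\subsection{Clusters of Facilities}

For every integer $s$, let $t_s=n^{8s}$, and define the radius of a set $A$ at level $s$ as $r_s(A)=t_s|A|^6$. Note that $n^2r_s(A)\le t_{s+1}$.

\begin{lemma}\label{lem-clusters}
There are partitions $\C_s$ of $\F$, for $s\in\mathbb{Z}$, each refining the next, such that:
\begin{enumerate}[(a)]
\item $\diam(A)+t_s\le r_s(A)$ for all $A\in\C_s$;
\item if $A,B\in\C_s$ are distinct and $l(A,B)\le r_s(A)$, then $8|B|<|A|$;
\item $l(A,B)>t_s$ for all distinct $A,B\in\C_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
When $n^6t_s$ is smaller than every positive distance, the classes of co-located facilities satisfy (a) and (b). For larger $s$, start from $\C_{s-1}$, which satisfies (a) at level $s$ as well. While some pair $A,B$ violates (b), merge it. Such a pair has sizes $x=|A|$ and $y=|B|\ge x/8$, so
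\[
(x+y)^6\ge \left(1+\tfrac68+\tfrac{15}{64}+\tfrac{20}{512}\right)x^6+y^6\ge 2x^6+y^6 .
\]
Thus $\diam(A\cup B)+t_s\le 2r_s(A)+r_s(B)\le r_s(A\cup B)$, and (a) is preserved. Finally, (c) follows by applying (b) with $A$ the smaller of the two sets.
\end{proof}

The sets in $\C_s$ are the {\em clusters of level $s$}. They depend only on $l$. By (c), there is a single cluster when $s$ is large.

Let $C$ be a cluster, and let $\pi$ be a profile on $C$ with at most $|C|$ rankings. We say that $\pi$ is {\em $s$-clean} if all its rankings have drift at most $t_s$, and every $A\in\C_s$ contains at most $|A\cap C|$ of its top choices. The shortfall in $A$ is its number of {\em vacancies}, so there are $|C|-|\pi|$ vacancies in total. An $s$-clean profile is also clean at every higher level, where each vacancy passes to the cluster containing it. Every profile is clean at all sufficiently high levels.

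\subsection{The Mechanism}

We define a complete rule $G_C$ on every cluster $C$, by induction on $|C|$. For $|C|\ge2$, it is the completion of a $(|C|-1)$-agent rule $Q_C$. Our mechanism is $G_\F$.

Under $Q_C$, an agent sees a profile $\pi$ of $|C|-2$ rankings. We say that $\pi$ is {\em active at level $h$} if it is $h$-clean, and its two vacancies lie in different clusters of level $h+2$ but in the same cluster of level $h+3$. There is at most one such $h$. If it exists, then $C$ is a union of at least two clusters of level $h+2$.

Informally, an active profile says that the agent is near one of two places, which are far apart compared with the inconsistencies in the reports. We offer her a menu from each place. She might actually be somewhere else, in a cluster that the others already fill. In that case everyone in her cluster sees the same two vacancies, and we must keep them from all picking the same facility. For this reason we also offer facilities from the remaining clusters.

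\paragraph{The menu $Q_C(\pi)$.} If $\pi$ is not active, the menu has mass zero. If $\pi$ is active at level $h$, the menu is the distribution of the following random set $S$.
\begin{enumerate}
\item Let $A$ and $B$ be the clusters of level $h+1$ that contain the vacancies. Call the clusters of level $h$ inside $C\setminus(A\cup B)$ {\em groups}.
\item Draw $U$ uniformly from $[0,1]$. Let $w_A$ be the probability that a draw from $G_A(\pi_A)$ is forced. Draw $S_A$ from $G_A(\pi_A)$, coupled with $U$ so that it is forced exactly when $U\le w_A$. Draw $S_B$ in the same way.
\item The {\em sources} are all the groups, together with $A$ if $S_A$ is forced, and $B$ if $S_B$ is forced. Write $r(Z)$ for $r_h(Z)$ if $Z$ is a group, and for $r_{h+1}(Z)$ if $Z$ is $A$ or $B$. For a source $Z$ and a group $O$, let
\[
\omega_Z(O)=\frac{|Z|}{\sqrt{2\,\bigl(1+l(Z,O)/r(Z)\bigr)}},\qquad \omega(O)=\max_Z\omega_Z(O).
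\]
\item Independently draw $V$ uniformly from $[\frac12,1]$. A group $O$ is {\em muted} if $V\omega(O)>|O|+1$. It is {\em open} if it is not muted and $U>1/(|O|+1)$.
\item The set $S$ consists of $S_A$, $S_B$, and one facility from each open group, chosen uniformly and independently.
\end{enumerate}

The clusters $A$ and $B$ are proper subsets of $C$, and $\pi_A$ and $\pi_B$ have $|A|-1$ and $|B|-1$ rankings, so Step 2 makes sense. To finish the induction we must show that $Q_C$ is feasible. In the next two subsections we assume that $G_A$ has been defined, and is complete, for every cluster $A\subsetneq C$.

\subsection{Choices from a Single Menu}

Muting clears the surroundings of each source, so that its agents are not drawn elsewhere. The effect fades gradually, at a random threshold. This prevents the agents of a muted group from overloading a smaller open group nearby.

\begin{lemma}\label{lem-menu}
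Let $\pi$ be active at level $h$, and let $S$ be drawn as above. Let $\tau$ be a ranking with top choice $W$ and drift at most $t_h$, and let $X$ be its favorite in $S$.
\begin{enumerate}[(a)]
\item Suppose that $W\in A$. If $S_A$ is forced, or if $l(W,S_A)\le t_{h+1}-t_h$, then $X\in S_A$. The same holds for $B$.
\item Suppose that $W$ lies in a group $O$, and let $M=|O|+1$. Then $l(W,S)\le t_{h+2}$ whenever $U>1/M$. Moreover, $\Pr[X=Y]\le 1/M$ for every facility $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with two facts about muting.

{\em Fact 1: If $Z$ is a source and $O\ne Z$ is a group with $l(Z,O)\le r(Z)$, then $O$ is muted.} Apply Lemma~\ref{lem-clusters}(b) to $Z$ and the cluster of the same level that contains $O$. This gives $8|O|<|Z|$, so $V\omega(O)\ge|Z|/4>2|O|\ge|O|+1$.

{\em Fact 2: If a group $Z$ attains the maximum in $\omega(O)$, then $Z$ is not muted.} Otherwise some source $Z'$ has $\omega_{Z'}(Z)>|Z|$. Then $|Z'|>|Z|$, and so $r(Z')\ge r(Z)$. Let $\alpha=1+l(Z',Z)/r(Z')$ and $\beta=1+l(Z,O)/r(Z)$. Since $l(Z',O)\le l(Z',Z)+r(Z)+l(Z,O)$, we have $1+l(Z',O)/r(Z')\le\alpha+\beta\le2\alpha\beta$. Therefore
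\[
\omega_{Z'}(O)\ge\frac{\omega_{Z'}(Z)}{\sqrt{2\beta}}>\frac{|Z|}{\sqrt{2\beta}}=\omega_Z(O),
\]
which contradicts the choice of $Z$.

\medskip
{\em Part (a).} If $S_A$ is forced, then $A$ is a source, and \eqref{eq-pick} gives $l(W,X)\le\diam(A)+t_h\le r(A)$. By Fact 1, $X$ is not in a group. It is not in $B$, because $l(A,B)>t_{h+2}\ge r(A)$. In the other case $l(W,X)\le t_{h+1}$, so $X\in A$ by Lemma~\ref{lem-clusters}(c). In both cases $X\in S\cap A=S_A$.

\medskip
{\em Part (b).} We first locate $X$ when $U>1/M$. If $O$ is not muted, then it is open, and $l(W,X)\le r(O)\le t_{h+1}$. Hence $X\notin A\cup B$, and Fact 1 shows that $X\in O$.

Now suppose that $O$ is muted. Let $Z$ attain the maximum in $\omega(O)$, and let $\beta=1+l(Z,O)/r(Z)$. From $\omega_Z(O)>M\ge2$ we get $|Z|>M$, $r(Z)\ge r(O)$, and $\beta<n^2/8$. The set $S$ contains a facility of $Z$. This is clear if $Z$ is $A$ or $B$. If $Z$ is a group, then it is open, by Fact 2 and because $U>1/M>1/(|Z|+1)$. We have $l(W,Z)\le\diam(O)+l(Z,O)\le\beta r(Z)$, so by \eqref{eq-pick},
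\begin{equation}\label{eq-reach}
l(W,X)\le l(W,Z)+r(Z)\le2\beta r(Z),\qquad l(Z,X)\le3\beta r(Z).
\end{equation}
Both quantities are at most $n^2r(Z)\le t_{h+2}$. This completes the proof of the first claim. If $Z$ is a group, then $l(W,X)\le t_{h+1}$, so $X\notin A\cup B$. If $Z=B$, then $l(B,X)\le t_{h+2}$, so $X\notin A$. Thus, when $U>1/M$, we can have $X\in A$ only if $Z=A$, in which case $S_A$ is forced and $|A|>M$.

We now bound $\Pr[X=Y]$ in three cases.

{\bf Case 1:} $Y\in A$ (or symmetrically $Y\in B$). If $|A|\le M$ or $w_A\le1/M$, then we have just seen that $X=Y$ requires $U\le1/M$. Otherwise $S_A$ is also forced whenever $U\le 1/M$. So $X=Y$ requires that $S_A$ is forced and equals $\{Y\}$, which has probability at most $1/|A|<1/M$.

{\bf Case 2:} $Y$ lies in a group $O'$ with $M'=|O'|+1\ge M$. Then
$\Pr[Y\in S]\le(1-1/M')/|O'|=1/M'\le1/M$.

{\bf Case 3:} $Y$ lies in a group $O'$ with $M'=|O'|+1<M$. If $X=Y$, then $O'$ is open, so $U>1/M'>1/M$. Since $X\notin O$, the group $O$ is muted. By \eqref{eq-reach} we have $1+l(Z,O')/r(Z)\le4\beta$, and so $\omega(O')\ge\omega(O)/2$. As $O$ is muted and $O'$ is not,
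\[
M<V\omega(O)\le2M' .
\]
Fix $U$, which determines $\omega(O)$, and let $\gamma=M'/M$. The values of $V$ that satisfy these inequalities form an interval in $[\frac12,1]$ whose endpoints have ratio at most $2\gamma$. If it is nonempty, its length is at most $1-1/(2\gamma)$, so its probability is at most $2-1/\gamma\le\gamma$. Therefore
\[
\Pr[X=Y]\le\Bigl(1-\frac1{M'}\Bigr)\cdot\gamma\cdot\frac1{|O'|}=\frac{\gamma}{M'}=\frac1M .\qedhere
\]
\end{proof}

\subsection{Feasibility}

In this subsection, $\sigma$ is a profile on $C$ with $|C|-1$ agents. Agent $j$ is {\em active at level $h$} if $\sigma_{-j}$ is. Such an agent is {\em regular} if the whole profile $\sigma$ is $h$-clean, and {\em exceptional} otherwise. A set in her menu is {\em remote} if it has no facility within distance $t_{h+2}$ of her top choice.

\begin{lemma}\label{lem-exceptional}
\begin{enumerate}[(a)]
\item Suppose that there are at least two exceptional agents. Then there are a level $h$ and a cluster $O\in\C_h$ such that the exceptional agents are exactly those with top choices in $O$. There are $|O|+1$ of them. They all have drift at most $t_h$, and are active at level $h$ with the same clusters $A$ and $B$.
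\item The total weight of remote sets, summed over the menus of all agents, is at most 1.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $h$ be the largest level of an exceptional agent. Then $\sigma$ is not $h$-clean, but removing any one exceptional agent makes it $h$-clean. Since there are at least two of them, all drifts are at most $t_h$. So some $O\in\C_h$ contains too many top choices. This cluster is unique, it contains exactly $|O|+1$ top choices, and these include the top choice of every exceptional agent. Removing any of these $|O|+1$ agents leaves an $h$-clean profile with the same vacancies. Hence all of them are active at level $h$, and exceptional.

(b) An active agent whose top choice lies in her own $A$ or $B$ has no remote sets. This includes every regular agent, since removing her from a clean profile leaves a vacancy in the cluster of her top choice. A single exceptional agent contributes at most 1. The remaining possibility is that (a) applies and $O$ is a group. Then each of the $|O|+1$ agents contributes at most $1/(|O|+1)$, by Lemma~\ref{lem-menu}(b).
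\end{proof}

The next lemma shows that away from the vacancy of $\sigma$, the rule $Q_C$ simply runs the complete rules of smaller clusters.

\begin{lemma}\label{lem-clean}
Suppose that $\sigma$ is $H$-clean, and let $N\in\C_{H+2}$ contain its vacancy.
\begin{enumerate}[(a)]
\item An agent with top choice in $N$ is not active at any level $h\ge H$, and picks only facilities in $N$.
\item The set $C\setminus N$ is a disjoint union of clusters $A$, each containing exactly $|A|$ top choices. Each agent with top choice in $A$ receives exactly what she receives under $G_A$ in the profile $\sigma_A$. In particular, the agents with top choices outside $N$ use up exactly $C\setminus N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every agent $j$, the profile $\sigma_{-j}$ is $H$-clean. Its vacancies at level $H$ are that of $\sigma$, and one in the cluster of $j$'s top choice.

(a) Both vacancies lie in $N$, so $j$ is not active at a level $h\ge H$. If she is active at a level $h<H$, then one of her clusters $A,B$ lies inside the level-$H$ cluster of her top choice. Her drift is at most $t_H$, so by \eqref{eq-pick} her pick is within $n^6t_H\le t_{H+2}$ of her top choice. It therefore lies in $N$.

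(b) For a facility $Y\in C\setminus N$, let $h+2$ be the highest level at which $Y$ and the vacancy of $\sigma$ lie in different clusters. Then $h\ge H$. Let $A$ be the cluster of level $h+1$ that contains $Y$. It lies in $C\setminus N$, and all its facilities give the same $h$ and $A$. So these clusters partition $C\setminus N$. Each has no vacancy, and thus contains exactly $|A|$ top choices.

An agent $j$ with top choice in $A$ has drift at most $t_h$, and is active at level $h$ with $A$ as one of her two clusters. Her set $S_A$ is drawn from $G_A((\sigma_A)_{-j})$. It remains to show that she always picks from $S_A$. If $S_A$ is forced, this follows from Lemma~\ref{lem-menu}(a).

Otherwise, $S_A$ is drawn from $Q_A((\sigma_A)_{-ij})$ for some other agent $i$, and this profile is active at some level $h'$. Since $A\in\C_{h+1}$ contains two clusters of level $h'+2$, we have $h'+2\le h$. The profile $\sigma_A$ is $h$-clean, so one vacancy of $(\sigma_A)_{-ij}$ lies in the level-$h$ cluster of $j$'s top choice. By construction, $S_A$ then contains a facility of this cluster. The cluster has diameter at most $t_{h+1}-t_h$, so Lemma~\ref{lem-menu}(a) applies again.
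\end{proof}

\begin{lemma}\label{lem-feasible}
The rule $Q_C$ is feasible.
\end{lemma}

\begin{proof}
Let $H$ be the smallest level of a regular agent. If there is no regular agent, let $H$ be any level at which $\sigma$ is clean. Apply Lemma~\ref{lem-clean}. The agents with top choices outside $N$ use exactly $C\setminus N$. Every other agent is either inactive or exceptional, and picks only in $N$. So it is enough to show that the exceptional agents together demand at most 1 of each facility.

This is clear if there is at most one of them. Otherwise, let $O,h,A,B$ be as in Lemma~\ref{lem-exceptional}(a). If $O$ is a group, then by Lemma~\ref{lem-menu}(b), each of its $|O|+1$ agents picks any given facility with probability at most $1/(|O|+1)$.

Finally, suppose that $O\subseteq A$; the case $O\subseteq B$ is symmetric. Removing an exceptional agent leaves one vacancy in $A$, so $\sigma_A$ has exactly $|A|$ agents. When an exceptional agent picks inside $A$, she picks her favorite in $S_A$. The demand on each facility of $A$ is therefore at most 1, because $G_A$ is feasible.

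We claim that the total demand outside $A$ is also at most 1. By Lemma~\ref{lem-menu}(a), an exceptional agent $j$ picks outside $A$ only if $S_A$ is not forced, and is farther than $t_{h+1}-t_h\ge t_h$ from her top choice. Such a set comes from a menu $Q_A((\sigma_A)_{-ij})$, whose level $h'$ satisfies $h'+2\le h$. It is thus a remote set for $j$ under $Q_A$, in the profile $(\sigma_A)_{-i}$. For each fixed $i$, these sets have total weight at most 1 over all $j$, by Lemma~\ref{lem-exceptional}(b) applied to $A$. There are $|A|$ choices of $i$, and each has coefficient $1/|A|$ in \eqref{eq-complete}. This proves the claim.
\end{proof}

By Lemma~\ref{lem-complete}, the completion $G_C$ of $Q_C$ is a complete rule. This finishes the inductive construction.

\subsection{Distortion}

\begin{lemma}\label{lem-confine}
Let $\sigma$ be an $H$-clean profile of $|C|$ agents on a cluster $C$. Under $G_C$, every agent receives only facilities in the level-$(H+2)$ cluster of her top choice.
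\end{lemma}

\begin{proof}
We use induction on $|C|$. The case $|C|=1$ is trivial. Otherwise, fix an agent $j$ and consider the two sums in \eqref{eq-complete}.

A forced draw gives her a facility in the support of $z(\sigma_{-j})$. The profile $\sigma_{-j}$ is $H$-clean, and its vacancy is in the cluster of her top choice. By Lemma~\ref{lem-clean}(b), $z(\sigma_{-j})$ is zero outside the level-$(H+2)$ cluster of her top choice.

Any other draw gives her a pick from $Q_C(\sigma_{-ij})$ for some $i$. Apply Lemma~\ref{lem-clean} to $\sigma_{-i}$. If her top choice is in $N$, then so is her pick. Otherwise her pick is one that she can receive under $G_A$, in an $H$-clean profile on a smaller cluster $A$, and the induction hypothesis applies.
\end{proof}

\begin{theorem}\label{thm-main}
Given the distances between $n$ facilities and the rankings of $n$ agents, the randomized mechanism $G_\F$ is truthful in expectation and always returns a perfect matching. Fix any consistent metric, and let $b$ be the smallest maximum cost of a perfect matching. With probability one, every agent has cost at most $2n^{30}b$. Hence the ex-post distortion is at most $2n^{30}$ for the maximum cost, and at most $2n^{31}$ for the total cost.
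\end{theorem}

\begin{proof}
The rule $G_\F$ is complete, which gives the first claim. Let $x^*$ be a matching of maximum cost $b$, and let $H$ be any level with $t_H\ge2b$. Every agent $i$ is within distance $b$ of her top choice. By Lemma~\ref{lem-drift}, her drift is at most $t_H$. Also $l(\tp(\sigma_i),x^*(i))\le2b\le t_H$, so these two facilities lie in the same cluster of level $H$. Thus each such cluster contains as many top choices as facilities, and $\sigma$ is $H$-clean.

By Lemmas~\ref{lem-confine} and~\ref{lem-clusters}(a), every agent has cost at most
\[
b+(n^6t_{H+2}-t_{H+2})\le n^6t_{H+2}=n^{22}t_H .
\]
If $b>0$, the smallest admissible $H$ has $t_H<2n^8b$, which gives the bound. If $b=0$, then every $H$ is admissible and the cost is zero. For the total cost, note that every perfect matching has total cost at least $b$.
\end{proof}

\section{Distortion for Facilities with Capacities}

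Now let there be $m$ facilities with integer capacities that sum to $n$. The agents rank the $m$ facilities. We ask for the best bound that depends on $m$ alone.

\begin{theorem}\label{thm-cap}
For $m\ge2$ facilities with arbitrary capacities, SD has distortion at most $2^m-1$ for the total cost. For every $\epsilon>0$, there are capacities and known facility positions on a line for which every truthful mechanism has distortion at least $2^m-1-\epsilon$, even in expectation.
\end{theorem}

\begin{proof}
{\em Upper bound.} This is the usual doubling argument \cite{KP,CFFHT}, applied to phases. Call the optimal cost of assigning the remaining agents to the remaining capacity the {\em residual optimum}. Assigning agent $i$ to an available facility $X$ raises it by at most $d(i,X)$. Indeed, if $i$ was optimally assigned to $Y\ne X$, move some agent $j$ from $X$ to $Y$, at cost $d(j,Y)\le d(j,X)+d(i,X)+d(i,Y)$.

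Start a new phase whenever a facility becomes full, so that there are at most $m$ phases. Within a phase, each agent takes the nearest facility that was available when the phase began. So the phase costs at most the residual optimum at its start, and this residual optimum at most doubles. The total cost is at most $(1+2+\dots+2^{m-1})\OPT$.

\medskip
{\em Lower bound.} Place $F_0$ at 0, and $F_j$ at $2^j$ for $1\le j<m$. For integers $L$ and $\rho\ge 2$, give $F_j$ capacity $c_j=L\rho^j$, so that $n\le L\rho^m$. Each agent independently has type $j\in\{0,\dots,m-1\}$ with probability $c_j/n$. An agent of type $j$ is located at $2^j$ and breaks ties to the right. Let $\Gamma$ be the expected total cost of the mechanism.

For $j\le m-2$, both type $j$ and type $j+1$ rank the set $T=\{F_1,\dots,F_{j+1}\}$ above all other facilities. An agent at distance $2^m$ from every facility in $T$, and $2^m+1$ from the rest, is consistent with $l$ and with both rankings. By truthfulness, the two reports give the same probability of an assignment outside $T$, for any reports of the others.

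Types are independent, and type $j+1$ is $\rho$ times as likely as type $j$. So the expected number of agents of type $j$ assigned to $F_0$ is at most $1/\rho$ times the expected number of agents of type $j+1$ assigned outside $T$. Each of the latter has cost at least 1. Summing over $j$, at most $\Gamma/\rho$ agents of types below $m-1$ are assigned to $F_0$ in expectation. Hence at least $L-\Gamma/\rho$ agents of type $m-1$ are.

The total cost is twice the total movement to the left, minus the net movement to the left. The net movement has expectation $L$, since all facilities are filled. Therefore
\[
\Gamma\ge2\cdot2^{m-1}\Bigl(L-\frac\Gamma\rho\Bigr)-L,\qquad\text{that is,}\qquad \Gamma\ge\frac{(2^m-1)L}{1+2^m/\rho}.
\]
On the other hand, the number of agents of type $j$ differs from $c_j$ by at most $\sqrt n$ in expectation. Assigning type $j$ to $F_j$ whenever possible gives $\mathbb{E}[\OPT]\le L+m2^m\sqrt{L\rho^m}$. The distortion is at least $\Gamma/\mathbb{E}[\OPT]$. Taking first $\rho$ and then $L$ large proves the claim.
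\end{proof}

With $\rho=2^m$ and $L=m^24^m\rho^m$, the same proof gives distortion at least $(2^m-1)/4$ with $n=2^{O(m^2)}$ agents. Thus the lower bound of $2^{\Omega(\sqrt{\log n})}$ from \cite{CHHHR} persists when the positions are known. In particular, the total-cost bound of Theorem~\ref{thm-main} cannot be made polylogarithmic.

\section{Conclusion}

Given the facility positions, truthfulness does not force exponentially bad matchings, even with small probability. Our mechanism first allows agents to go unassigned when the other reports are inconsistent, and then completes the assignment within clusters of the appropriate scale. The completion lemma needs no metric, and may be useful for other assignment problems without money.

Several questions remain. The most important is whether a {\em deterministic} truthful mechanism can have polynomial distortion; our completion step relies on fractional shares. We also do not know whether polynomial ex-post distortion is possible without the facility positions, or in polynomial time. Finally, the right exponent is unknown, as is whether facility positions allow a truthful mechanism to beat RSD in expectation.

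\end{document}
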